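# How Many Efficient Firms Does It Take to Detect a Tie at the Frontier?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the share of fully efficient firms must be before a panel of $N$ firms and $T$ periods can show that there are any. Firms are i.i.d., inefficiency is time-invariant, and the noise is a martingale difference with bounded conditional variance. Near zero, the positive inefficiencies have an unknown density that is bounded away from zero and has $s\ge1$ bounded derivatives. We find the smallest detectable share, up to constants, for all large $N$ and $T$. When $T^{1/2}\le N\le T^{s+1/2}$ it is $N^{-1/4}T^{-3/8}$. The rate is slow because a tie looks, to first order, like a shift of the frontier. As $N$ grows further the boundary falls only logarithmically, and it stops at $T^{-(s+2)}$, where identification fails. One estimator attains the boundary in every regime without modeling the noise distribution.

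**Keywords** Panel Data, Stochastic Frontier Model, Zero Inefficiency, Minimax Testing, Singular Information.

## 1 Introduction

Several procedures for the stochastic frontier (SF) model allow firms to be tied at full efficiency. Kumbhakar, Parmeter and Tsionas (2013) give inefficiency an atom at zero in a parametric model, and Rho and Schmidt (2015) discuss tests for that atom. For the panel model of Schmidt and Sickles (1984), Jung (2019) selects the efficient firms by the adaptive LASSO; see also Horrace, Jung and Lee (2023). His theory assumes that a fixed positive share of firms is efficient, and that the others lie far enough below the frontier to be classified. In his application, 119 of 171 rice farms are selected.

A group of firms will look alike at the top of the ranking even when none are tied. If inefficiency has a positive density at zero, the number of firms within one standard error of the frontier is of order $N_*=N/\sqrt T$. We therefore ask whether the premise of these procedures can be checked. How many firms must be tied before the data can distinguish ties from near ties?

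We answer this for i.i.d. firms, martingale difference noise of bounded variance, and an inefficiency density that is positive and has $s$ bounded derivatives near zero. For large $N$ and $T$, the smallest detectable share has the order of

$$
\psi=\frac1N+\frac1{N^{1/4}T^{3/8}}+\left(\frac1{\sqrt T\,\ell^{3/2}}\right)^{1+s/2},
\qquad \ell=\min\left\{T,\ \log\Big(e+\frac N{T^{s+1/2}}\Big)\right\}.\tag{1.1}
$$

| Panel shape | Order of $\psi$ |
|---|---|
| $N\le T^{1/2}$ | $1/N$ |
| $T^{1/2}\le N\le T^{s+1/2}$ | $N^{-1/4}T^{-3/8}$ |
| $T^{s+1/2}\le N\le e^T$ | $\{T\log^3(e+N/T^{s+1/2})\}^{-(s+2)/4}$ |
| $N\ge e^T$ | $T^{-(s+2)}$ |

In the second regime, the number of tied firms needed is of order $N_*^{3/4}$, whereas $N_*^{1/2}$ would suffice if the frontier were known. The lower bound there holds even with normal noise and exponential inefficiency, the distributions in Jung's simulations. In the first three regimes, knowing that the noise is normal does not improve the rate. The same $\psi$ is also the minimax rate for the frontier when ties may or may not be present.

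The closest statistical results concern other problems. Gugushvili, van Es and Spreij (2011) estimate the mass of an atom whose location and noise law are known. Hall and Simar (2002) estimate the boundary of a density under small noise. Carpentier, Delattre, Roquain and Verzelen (2021) locate an endpoint that carries a fixed share of the units. With normal noise they obtain the rate $(\log N)^{-3/2}$, whose exponent reappears in (1.1). Tian, Kong and Valiant (2017) and Vinayak et al. (2019) recover a distribution of binomial probabilities and find an error floor that depends only on $T$. Here the location and mass of the atom and the noise law are all unknown, and the first two are confounded. Singular information in SF models is familiar when the *scale* of inefficiency vanishes (Lee, 1993; Zhang, 2026). The singularity studied here arises at a fixed scale. To our knowledge, its detection boundary has not been derived before.

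Section 2 gives the model and the estimator, and Section 3 discusses computation. Section 4 states the results, and Section 5 concludes. The paper is theoretical, and all proofs are in the Appendix.

## 2 Estimating the share of efficient firms

### 2.1 Production function

The model is

$$
y_{it}=\alpha_0+x_{it}'\beta_0+v_{it}-u_i,\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{2.1}
$$

where $\alpha_0$ is the frontier, $x_{it}$ is an input vector of fixed dimension, $v_{it}$ is noise and $u_i\ge0$ is inefficiency. The inputs may be correlated with $u_i$. Fix an integer $s\ge1$ and a constant $L\ge2$.

**Inefficiency Assumption** $\Pr(u_i=0)=\delta_0\ge0$. On $(0,1]$ the law of $u_i$ has a density $f\in C^s[0,1]$, with $f(0)\ge1/L$ and $|f^{(j)}|\le L$ for $0\le j\le s$. On $(1,\infty)$ it is unrestricted.

The hypothesis of no ties is $\delta_0=0$. To see why it is hard to reject, start without ties and move every firm within $\Delta$ of the frontier down to $\alpha_0-\Delta$. This creates a new frontier with a tied share of about $f(0)\Delta$. A share of order $\Delta$ has moved a distance of order $\Delta$, so smooth features of the data change only by order $\Delta^2$.

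### 2.2 The estimator

Let $M=2s+8$, and define the entire function

$$
\kappa(z)=6\,\frac{\sqrt z-\sin\sqrt z}{z^{3/2}}=6\sum_{j\ge0}\frac{(-z)^j}{(2j+3)!}.
$$

It is positive on $\mathbb R$, equals one at zero, and has exact order $(1+z)^{-1}$ on $[0,\infty)$. We use three kernels:

$$
K_0=(1+z^2Q_0)\kappa^{M+s+1},\qquad K_1=(z+z^2Q_1)\kappa^{M+s+1},\qquad J(z)=(z+c_0/2)\,\kappa(Rz)^{M+1}.
$$

The constants $c_0$ and $R$ are fixed in Lemma 4.1. The polynomials $Q_0,Q_1$ have degree below $s$ and solve

$$
\int_0^\infty z^jK_0(z)\,dz=\int_0^\infty z^jK_1(z)\,dz=0,\qquad j=0,\dots,s-1.\tag{2.2}
$$

These linear systems have a positive definite Gram matrix, so they are solvable. Each kernel $K$ satisfies

$$
|K(w)|\le C(1+|w|)^{-M}\exp(C|\operatorname{Im}\sqrt w|),\qquad w\in\mathbb C.\tag{2.3}
$$

Take three consecutive blocks $B_1,B_2,B_3$ of $n=\lfloor T/3\rfloor$ periods, starting at $t=1$, and put $k=\lfloor n/8\rfloor$. Let $\hat\beta$ be the within estimator on $B_1$, and let $r_{it}=y_{it}-x_{it}'\hat\beta$. Let $\tilde r_i$ be the lower median of $r_{it}$ over $B_2$. With $\sigma^2$ the variance bound in Assumption 4.1, set $D=4\sigma+1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,D]$ and zero on $[2D,\infty)$.

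For a bandwidth $b$ and a candidate frontier $a$, define

$$
W_{iK}(a)=\chi(a-\tilde r_i)\sum_{j=0}^k\frac{K^{(j)}(0)}{j!}\binom nj^{-1}
\sum_{\substack{S\subset B_3\\|S|=j}}\ \prod_{t\in S}\frac{a-r_{it}}b,
\qquad \hat F_K(a)=\frac1{Nb}\sum_{i=1}^NW_{iK}(a).\tag{2.4}
$$

Write $\hat F_0,\hat F_1$ for $K=K_0,K_1$. The pilot estimate and search window are

$$
\tilde\alpha=\sup\{a:\hat F_J(a)\le-1\},\qquad I=[\tilde\alpha,\ \tilde\alpha+2c_0b],
$$

with $\tilde\alpha=0$ if the supremum is not finite. The estimators are

$$
\hat\alpha=\operatorname*{argmin}_{a\in I}\ \max\{|\hat F_1(a)|,\,-\hat F_0(a)\},\qquad \hat\delta=b\,\hat F_0(\hat\alpha).\tag{2.5}
$$

Whenever an optimizer is not unique, we take the smallest.

**Remark 2.1** Formula (2.4) replaces each power in the Taylor series of $K$ by products over distinct periods. This is the classical unbiased estimator of a power of a mean (Halmos, 1946), also used by Tian, Kong and Valiant (2017). The factor $\chi$ removes distant firms, for which the truncated series is inaccurate. The pilot uses a function that is bounded on one side of the frontier and grows quickly on the other, an idea taken from Carpentier et al. (2021).

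## 3 Computation

### 3.1 Algorithm

The inner sums in (2.4) are the coefficients of the polynomial $w\mapsto\prod_{t\in B_3}\{1+w(a-r_{it})/b\}$. Multiplying in one factor at a time gives all of them in $O(nk)$ operations. The pilot and the final estimate then require two searches over the scalar $a$.

### 3.2 Tuning parameter

The bandwidth that attains (1.1) is

$$
b=A\max\left\{\frac1N,\ \frac1{\sqrt T\,\ell^{3/2}}\right\},\tag{3.1}
$$

for a large constant $A$. The construction uses the bounds $s$, $L$ and $\sigma$. We do not claim adaptation to them, and we have not optimized the constants.

## 4 Asymptotic Theory

Write $x_i$ and $v_i$ for the full histories of firm $i$.

**Assumption 4.1**

(i) The vectors $(u_i,x_i,v_i)$ are i.i.d. over $i$.

(ii) Given $(u_i,x_i,v_{i1},\dots,v_{i,t-1})$, the noise $v_{it}$ has mean zero and second moment at most $\sigma^2$, where $\sigma>0$.

(iii) $\|x_{it}\|\le L$, and the smallest eigenvalue of $E[n^{-1}\sum_{t\in B_1}\tilde x_{it}\tilde x_{it}']$ is at least $1/L$. Here $\tilde x_{it}$ is $x_{it}$ less its firm mean over $B_1$.

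The noise may be skewed or discrete, and its law may depend on inefficiency. We take $L$ large enough for (iii) to be possible. Let $\mathcal P$ be the set of models satisfying both assumptions. Positive constants $c,C$ depend only on $s,L,\sigma$, the input dimension, and the error probability $\varepsilon$ when one is given.

We regard functions of $a$ as functions of $z=(a-\alpha_0)/b$, and write

$$
d=\delta_0/b,\qquad \zeta_i=z+u_i/b,\qquad \langle z\rangle=2+z,\qquad F_K(z)=b^{-1}EK(\zeta_i).
$$

**Lemma 4.1** Uniformly in $\mathcal P$, $0<b\le1$ and $|z|\le1$,

$$
\begin{aligned}
F_0(z)&=d\{1+O(|z|)\}-f(0)z\{1+O(|z|)\}+O(b^s),\\
F_1(z)&=dz\{1+O(|z|)\}-\tfrac12f(0)z^2\{1+O(|z|)\}+O(b^s).
\end{aligned}\tag{4.1}
$$

Fix $0<c_0\le1/(2L^2)$ so that the four braces lie in $[0.9,1.1]$ for $|z|\le2c_0$. Then $R\ge1$ can be fixed so that

$$
F_J(z)\ge c\,d\,\langle z\rangle^{-M}\quad(z\ge0),\qquad F_J(-c_0)\le-2-c_0d/2.\tag{4.2}
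$$

For small $d$, $F_1$ is close to a parabola with roots $0$ and $2d/f(0)$ and height $d^2/\{2f(0)\}$. The height is the evidence for ties. The sign of $F_0$ tells (2.5) which root is the frontier.

The next lemma shows that $W_{iK}$ estimates $K(\zeta_i)$ under any admissible noise law. Let $W^0_{iK}$ be (2.4) computed with $\beta_0$ in place of $\hat\beta$. Let $\mathcal G$ be generated by all inefficiencies, all inputs, and all noise in $B_1$.

**Lemma 4.2** Let $q=2$, or let $q=4$ if the conditional fourth moments in Assumption 4.1(ii) are at most $\sigma^4$. Let $\partial$ be the identity or differentiation in $z$. There are constants $A_0,C_V\ge1$ with the following property. Put $V=\exp\{C_V(Tb^2)^{-1/3}\}$. If $T\ge A_0$, $A_0T^{-2}\le b\le1$ and $z\ge-1$, then for each kernel, conditionally on $\mathcal G$:

(i) $\|\partial W^0_{iK}\|_q\le CV\langle\zeta_i\rangle^{-M}$;

(ii) $|E\,\partial W^0_{iK}-\partial K(\zeta_i)|\le Cb^{s+1}\langle\zeta_i\rangle^{-M+s+1}$;

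(iii) $\|\partial W_{iK}-\partial W^0_{iK}\|_q\le CV\rho\,\langle\zeta_i\rangle^{-M}$ whenever $L\|\hat\beta-\beta_0\|/b\le\rho\le1$.

The factor $V$ is the cost of using a bandwidth smaller than one standard error. Put

$$
\nu=V^2/\sqrt{Nb},\qquad \tau=b^s+\nu\sqrt{1+d}.
$$

**Lemma 4.3** Fix $\varepsilon\in(0,1)$. Suppose $N,T\ge C$, $b\ge A_0T^{-2}$ and $b+\nu\le c$. Under every model in $\mathcal P$, with probability at least $1-\varepsilon$, we have $\alpha_0-c_0b\le\tilde\alpha\le\alpha_0$ and

$$
|\hat\alpha-\alpha_0|\le\frac{Cb\tau}{d+\sqrt\tau},\qquad
|\hat\delta-\delta_0|\le Cb\tau+\frac{Cb\tau}{d+\sqrt\tau}.
$$

For the lower bound, apply the operation in Section 2.1 to a standard exponential variable $\xi$. For a function $p$, let

$$
\Lambda(p)=Ep(\max\{\xi,\Delta\})-Ep(\xi)=\int_0^\Delta\{p(\Delta)-p(x)\}e^{-x}dx.
$$

A small smooth change in the density has the same effect on many moments.

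**Lemma 4.4** Let $0<\Delta\le H\le1$, let $m\ge1$ be an integer, and put $g=H/m^2$. There is a smooth function $w$ on $\mathbb R$, vanishing outside $(0,H)$, such that $\int pw=\Lambda(p)$ for every polynomial $p$ of degree at most $m$, and

$$
\|w^{(j)}\|_\infty\le C\Delta^2g^{-2-j},\qquad 0\le j\le s.
$$

**Theorem 1 (Detection Boundary)** Fix $\varepsilon\in(0,1/2)$. There are constants $A,C\ge1$ and $c>0$ such that the following hold for all $N,T\ge C$.

1. With the bandwidth (3.1), under every model in $\mathcal P$ and with probability at least $1-\varepsilon$,
$$
|\hat\alpha-\alpha_0|\le C\psi,\qquad|\hat\delta-\delta_0|\le C\big(\psi+\sqrt{\delta_0/N}\big).
$$

2. The test that rejects $\delta_0=0$ when $\hat\delta>C\psi$ has size at most $\varepsilon$ over $\mathcal P$. Its power is at least $1-\varepsilon$ against every model in $\mathcal P$ with $\delta_0\ge9C^2\psi$.

3. There are two models in $\mathcal P$, one with $\delta_0=0$ and one with $\delta_0\ge c\psi$, whose frontiers differ by at least $c\psi$ and whose data distributions are within $\varepsilon$ in total variation. If $N\le e^T$, both can have i.i.d. $N(0,\sigma^2)$ noise independent of inefficiency. If $N\le T^{s+1/2}$, both can also have standard exponential positive inefficiencies.

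4. There are two models in $\mathcal P$, one with $\delta_0=0$ and one with $\delta_0\ge cT^{-(s+2)}$, that give the same data distribution for every $N$. Their noise laws depend on inefficiency.

By part 3, the two error probabilities of any test sum to at least $1-\varepsilon$ for that pair. Also, any estimator of $\alpha_0$ or $\delta_0$ errs by at least $c\psi/2$, with probability at least $(1-\varepsilon)/2$, under one of the two models. Thus $\psi$ is the minimax rate both for detecting ties and for estimating the frontier.

Inside the second regime, a standard normal critical value is available. Let $\check\alpha$ maximize $\hat F_1$ over $I$, and define

$$
\mathcal T=\frac{\sum_iW_{iK_1}(\check\alpha)}{\{\sum_iW_{iK_1}(\check\alpha)^2\}^{1/2}}.
$$

**Theorem 2 (A t-Test for Ties)** Suppose the conditional fourth moments of the noise are at most $\sigma^4$. Let $b\sqrt T$ be a fixed positive constant, $N/\sqrt T\to\infty$ and $N/T^{s+1/2}\to0$. Along any sequence in $\mathcal P$ with $\delta_0=O(N^{-1/4}T^{-3/8})$,

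$$
\mathcal T-\frac{\sqrt N\,\delta_0^2}{2f(0)\,\omega\,b^{3/2}}\ \to_d\ N(0,1),
$$

where $\omega^2=b^{-1}E[W^0_{iK_1}(\alpha_0)^2]$ is bounded away from zero and infinity.

Hence the one-sided test has asymptotically exact size, and its local power depends on the square of the efficient share.

**Remark 4.1** Take $b=T^{-1/2}$ and $N\ge C\sqrt T$. If $\alpha_0$ is known and $N\le T^{s+1/2}$, then (4.1) and (A.6) show that $b\hat F_0(\alpha_0)$ estimates $\delta_0$ with error of order $N^{-1/2}T^{-1/4}+\sqrt{\delta_0/N}$. This gives the count $N_*^{1/2}$ in the Introduction. If instead $\alpha_0$ is unknown and $\delta_0$ is bounded away from zero, Lemma 4.3 gives a frontier error of order $(NT)^{-1/2}+T^{-1-s/2}$. The slow rate is therefore a feature of small shares.

**Remark 4.2** Assumption 4.1(ii) excludes a permanent component of the noise, and some such restriction is needed. Let $u$ be zero with probability $\delta_0$ and standard exponential otherwise. If $\xi$ is an independent standard exponential, then $u+\delta_0\xi$ is standard exponential (Gaver and Lewis, 1980). Adding the mean-zero firm effect $\delta_0(1-\xi)$ to the noise thus reproduces exactly a model with no ties and frontier $\alpha_0+\delta_0$.

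## 5 Conclusion

When inefficiency has a smooth positive density near zero, ties at the frontier can be detected without a gap below the efficient firms and without a model for the noise. Detection is possible even when the tied firms are a vanishing fraction of those within a standard error of the frontier. Most of the evidence for a small tied group is absorbed by the unknown frontier, and (1.1) measures what remains. The upper bounds require large $T$, so they give no verdict on a six-period panel such as the rice farm data. Practical calibration for short panels and adaptation to $s$ remain open.

## A Proofs of the lemmas and the theorems

Separating $u_i=0$, $0<u_i\le1$ and $u_i>1$ gives, for $r\ge2$, $z\ge-1$ and $b\le1$,

$$
b^{-1}E\langle\zeta_i\rangle^{-r}\le d\langle z\rangle^{-r}+L\int_0^\infty\langle z+t\rangle^{-r}dt+b^{-1}\langle z+1/b\rangle^{-r}
\le C(1+d)\langle z\rangle^{1-r}.\tag{A.1}
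$$

### Proof of Lemma 4.1

Let $K$ be $K_0$ or $K_1$, and let $p$ be the Taylor polynomial of degree $s-1$ of $t\mapsto f(bt)$ at zero. Then $|f(bt)-p(t)|\le C(bt)^s$ for $0\le t\le1/b$, and $|p(t)|\le C(bt)^s$ for $t>1/b$. Firms with $u_i>1$ contribute $O(b^{M-1})$ to $F_K$. By (2.3) and then (2.2),

$$
\begin{aligned}
F_K(z)&=dK(z)+\int_z^\infty K(x)p(x-z)\,dx+O(b^s)\\
&=dK(z)-\int_0^zK(x)p(x-z)\,dx+O(b^s).
\end{aligned}
$$

In the last integral, $p(x-z)=f(0)+O(|z|)$. Since $K_0(x)=1+O(|x|)$, $K_1(x)=x+O(x^2)$ and $f(0)\ge1/L$, (4.1) follows.

The first part of (4.2) holds because $J(x)\ge c\langle x\rangle^{-M}$ for $x\ge0$.

For the second part, put $x=-c_0+u_i/b$. The function $\kappa(-y)$ increases in $y\ge0$, and $f\ge1/(2L)$ on $[0,c_0]$. The contributions to $F_J(-c_0)$ are bounded above as follows, with constants that do not depend on $R\ge1$.

- The atom contributes at most $-c_0d/2$.
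- The range $-c_0<x\le-3c_0/4$ contributes at most $-c\,\kappa(-3Rc_0/4)^{M+1}$.
- The range $-3c_0/4<x\le-c_0/2$ contributes at most zero.
- The range $-c_0/2<x\le0$ contributes at most $C\kappa(-Rc_0/2)^{M+1}$.
- The range $x>0$ contributes at most $C$, by the non-atomic terms of (A.1).

Since $\kappa(-y)\sim3e^{\sqrt y}y^{-3/2}$, the last four bounds sum to less than $-2$ for large $R$. ■

### Proof of Lemma 4.2

Drop the index $i$. Let $P$ be the Taylor polynomial of $K$ of degree $k$ at zero, and put $\bar\zeta=4D/b$. Since $\bar\zeta\le Ck^2/A_0$, we can make $\bar\zeta/k^2$ as small as needed, and $k\ge M$, by increasing $A_0$. We use the convention $0^0=1$.

*Step 1: Taylor coefficients.* For $\zeta\ge-1$ and $w\in\mathbb C$, we have $|\operatorname{Im}\sqrt{\zeta+w}|^2\le1+|w|$ and $\langle\zeta\rangle\le2(1+|\zeta+w|)(1+|w|)$. Hence (2.3) gives

$$
|K(\zeta+w)|\le C\langle\zeta\rangle^{-M}e^{C\sqrt{|w|}}.\tag{A.2}
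$$

Cauchy's inequality on the circle of radius $j^2$ shows that $a_j=K^{(j)}(0)/j!$ satisfies $|a_j|\le C^{j+1}j^{-2j}$. Therefore $\sum_j|a_j|y^j\le Ce^{C\sqrt y}$ for $y\ge0$, and $|K-P|\le C2^{-k}$ on the disc of radius $2\bar\zeta$. We claim that

$$
|P(\zeta+w)|\le C\Gamma e^{C\sqrt{|w|}},\qquad
\Gamma=\begin{cases}\langle\zeta\rangle^{-M},&\zeta\le\bar\zeta,\\(2\theta)^k,&\theta=\zeta/\bar\zeta>1.\end{cases}
$$

If $\zeta\le\bar\zeta$ and $|w|\le\bar\zeta$, use (A.2) and $2^{-k}\le C\langle\bar\zeta\rangle^{-M}$. If $\zeta\le\bar\zeta<|w|$, use $|P(\zeta+w)|\le Ce^{C\sqrt{2|w|}}$ and $\langle\zeta\rangle^M\le Ce^{\sqrt{|w|}}$. If $\theta>1$, use $|P(\zeta+w)|\le\theta^k\sum_j|a_j|(\bar\zeta+|w|)^j$ and $e^{C\sqrt{\bar\zeta}}\le2^k$. This proves the claim.

By Cauchy's inequality again, for $Q=P$ or $Q=P'$, the coefficients $p_j=Q^{(j)}(\zeta)/j!$ satisfy

$$
|p_j|\le\Gamma C^{j+1}j^{-2j}.\tag{A.3}
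$$

*Step 2: Products over periods.* Let $\mathcal B_Q$ be the unique symmetric function of $n$ variables that is affine in each variable and equals $Q$ on the diagonal. The sum in (2.4) is $\mathcal B_P$ evaluated at $\zeta+e_t-v_t/b$, $t\in B_3$. Here $e_t=x_t'(\hat\beta-\beta_0)/b$ is $\mathcal G$-measurable, and $|e_t|\le\rho$ in case (iii). Uniqueness gives

$$
\mathcal B_Q\big((\zeta+w_t)_t\big)=\sum_jp_j\binom nj^{-1}\sum_{|S|=j}\prod_{t\in S}w_t.
$$

In particular, the derivative of $\mathcal B_P$ in $z$ is $\mathcal B_{P'}$.

Expand $\mathcal B_Q=\sum_S\gamma_S(e)\prod_{t\in S}(-v_t/b)$. For $|S|=l$ we have $\gamma_S(0)=p_l/\binom nl$. The identity $\binom{n-l}{j-l}/\binom nj=\binom jl/\binom nl$ and (A.3) give

$$
|\gamma_S(e)-\gamma_S(0)|\le\binom nl^{-1}\sum_{j>l}|p_j|\binom jl\rho^{j-l}
\le\rho\,\Gamma C^{l+1}l^{-2l}\binom nl^{-1}.
$$

We use the inequality $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$, valid when $q\ge2$ and $E[Y|X]=0$ (Rio, 2009, Proposition 2.1). By induction on the last period, any $\mathcal G$-measurable coefficients satisfy

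$$
\Big\|\sum_S\gamma_S\prod_{t\in S}(-v_t/b)\Big\|_q^2\le\sum_S\gamma_S^2(3\sigma^2/b^2)^{|S|},
$$

conditionally on $\mathcal G$ and the noise in $B_2$. Now $\binom nl\ge(n/l)^l$ and $\sum_l(y/l)^{3l}\le e^{3y}$ for $y\ge0$. Writing $\mathcal B^0_Q$ for the value at $e=0$, we obtain

$$
\|\mathcal B^0_Q\|_q^2\le C\Gamma^2\sum_l\Big(\frac C{Tb^2l^3}\Big)^l\le C\Gamma^2V^2,
\qquad\|\mathcal B_Q-\mathcal B_Q^0\|_q\le C\rho\Gamma V.\tag{A.4}
$$

The conditional mean of $\mathcal B_Q^0$ is exactly $Q(\zeta)$.

*Step 3: Distant firms.* Let $\tilde v$ be the lower median of the noise in $B_2$. If $|\tilde v|\ge y$, at least $n/2$ of those errors have absolute value at least $y$. A union bound and successive conditional Chebyshev inequalities give $\Pr(|\tilde v|\ge y\mid\mathcal G)\le(2\sigma/y)^n$ for $y\ge\sigma$.

In $W^0$ the argument of $\chi$ is $b\zeta-\tilde v$. In $W$ it differs from this by at most $b\rho\le1$. If $\theta>1$, both versions of $\chi$ and $\chi'$ vanish unless $\tilde v\ge D\theta$. That event has probability at most $(2\theta)^{-n}$, and

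$$
\Gamma\,(2\theta)^{-n/q}\le(2\theta)^{-k}\le C\langle\zeta\rangle^{-M}.
$$

We have $W=\chi\mathcal B_P$ and $W'=\chi\mathcal B_{P'}+b\chi'\mathcal B_P$, and $\chi,\chi'$ are bounded and Lipschitz. Thus (A.4) proves (i) and (iii).

For (ii), $EW^0=P(\zeta)E\chi$ and $E(W^0)'=P'(\zeta)E\chi+bP(\zeta)E\chi'$. By the preceding bounds, these are $O(\langle\zeta\rangle^{-M})$, as are $K(\zeta)$ and $K'(\zeta)$. This proves (ii) when $\zeta\ge1/b$.

When $\zeta<1/b$, we have $\chi=1$ and $\chi'=0$ except with probability at most $2^{-n}$. Also $|P-K|+|P'-K'|\le C2^{-k}$ at $\zeta$. The error is therefore at most $C2^{-k}\le Cb^M$, which suffices because $\langle\zeta\rangle\le3/b$. ■

### Proof of Lemma 4.3

*Step 1: The slope.* The matrix $(Nn)^{-1}\sum_i\sum_{t\in B_1}\tilde x_{it}\tilde x_{it}'$ is an average of $N$ bounded i.i.d. matrices. Its smallest eigenvalue exceeds $1/(2L)$ with probability at least $1-C/N$. The vector $(Nn)^{-1}\sum_i\sum_{t\in B_1}\tilde x_{it}v_{it}$ has second moment at most $C/(NT)$. Hence, for a large constant $C_1$, the event

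$$
\mathcal E=\{L\|\hat\beta-\beta_0\|/b\le\rho\},\qquad\rho=C_1/(b\sqrt{NT}),
$$

has probability at least $1-\varepsilon/2$. It belongs to $\mathcal G$. Since $(Tb^2)^{-1/2}\le V$ and $b(1+d)\le2$, we have $\rho\le C_1\nu\le1$ and $V\rho(1+d)\le C\nu\sqrt{1+d}$.

*Step 2: Uniform error.* Let $X_K=\hat F_K-F_K$, and let $\hat F_K^0$ be the version of $\hat F_K$ based on $W^0$. Split $X_K'$ into three terms and apply Lemma 4.2 and (A.1):

$$
\begin{aligned}
E\big[1_{\mathcal E}|\hat F_K'-(\hat F^0_K)'|\big]&\le CV\rho(1+d)\langle z\rangle^{1-M},\\
\operatorname{Var}\{(\hat F^0_K)'\}&\le CV^2\frac{1+d}{Nb}\langle z\rangle^{1-2M},\\
|E(\hat F^0_K)'-F_K'|&\le Cb^{s+1}(1+d)\langle z\rangle^{s+2-M}.
\end{aligned}
$$

It follows that

$$
E[1_{\mathcal E}|X_K'(z)|]\le C\tau\langle z\rangle^{s+2-M},\qquad z\ge-1.\tag{A.5}
$$

Since $X_K(z)\to0$ as $z\to\infty$,

$$
\sup_{z\ge-1}\langle z\rangle^{M/2}|X_K(z)|\le\int_{-1}^\infty\langle y\rangle^{M/2}|X_K'(y)|\,dy.
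$$

On $\mathcal E$ the integral has expectation at most $C\tau$, because $s+2-M/2=-2$. By Markov's inequality, with probability at least $1-\varepsilon$, all three kernels satisfy

$$
|X_K(z)|\le C\tau\langle z\rangle^{-M/2}\quad\text{for all }z\ge-1.\tag{A.6}
$$

We work on this event from now on.

*Step 3: The pilot.* For $z\ge0$ put $y=\sqrt d\,\langle z\rangle^{-M/2}$. By (4.2) and (A.6), if $b+\nu$ is small enough,

$$
\hat F_J(z)\ge cy^2-C\nu y-C(b^s+\nu)>-1,
$$

$$
\hat F_J(-c_0)\le-2-c_0d/2+C\{b^s+\nu(1+d)\}\le-1.
$$

So $\tilde\alpha\in[\alpha_0-c_0b,\alpha_0]$. In the $z$ scale, $I$ contains $[0,c_0]$ and lies in $[-c_0,2c_0]$.

*Step 4: The final estimate.* At $z=0$ the criterion in (2.5) is at most $C\tau$. The minimizer $z$ therefore satisfies

$$
|\lambda_1dz-\tfrac12\lambda_2f(0)z^2|\le C\tau,\qquad\lambda_3d-\lambda_4f(0)z\ge-C\tau,
$$

with each $\lambda_j\in[0.9,1.1]$. If $z\le0$, the two terms inside the absolute value are both nonpositive. If $z>0$, the second inequality gives $f(0)z\le\frac{11}9d+C\tau$, and so

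$$
\lambda_1d-\tfrac12\lambda_2f(0)z\ge0.1\{d+f(0)z\}-C\tau.
$$

In either case $|z|(d+|z|)\le C\tau$, which implies $|z|\le C\tau/(d+\sqrt\tau)$. Finally, (4.1) and (A.6) give $|\hat F_0(z)-d|\le C\tau+C(d+1)|z|$. Multiplying these bounds by $b$ proves the lemma. ■

### Proof of Lemma 4.4

The duality argument follows the method of Lepski, Nemirovski and Spokoiny (1999), also used by Carpentier et al. (2021). Let $\|p\|$ be the supremum norm on $[0,H]$. Markov's polynomial inequality states that $\|p'\|\le2m^2\|p\|/H=2\|p\|/g$ when $\deg p\le m$. Hence

$$
|\Lambda(p)|\le\tfrac12\Delta^2\sup_{[0,\Delta]}|p'|\le\Delta^2\|p\|/g.\tag{A.7}
$$

Let $\varrho$ be a fixed smooth probability density on $\mathbb R$ that vanishes outside $(0,1)$, rescaled to $(0,g/8)$. Put $Up(x)=\int p(x+y)\varrho(y)\,dy$ for $x\in[0,H-g/8]$.

Next to a maximizer of $|p|$, there is an interval of length $g/4$ in $[0,H]$ on which $p$ has one sign and $|p|\ge\|p\|/2$. So $|Up|\ge\|p\|/2$ on an interval of length $g/8$, and $\|Up\|_{L^1}\ge g\|p\|/16$.

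Thus $Up\mapsto\Lambda(p)$ is a well-defined linear functional on a subspace of $L^1[0,H-g/8]$, with norm at most $16\Delta^2/g^2$. By the Hahn–Banach theorem, it is represented by a function $w_0$ with $\|w_0\|_\infty\le16\Delta^2/g^2$. Extend $w_0$ by zero and set $w=w_0*\varrho$. Then $\int pw=\int(Up)w_0=\Lambda(p)$ and $\|w^{(j)}\|_\infty\le Cg^{-j}\|w_0\|_\infty$. ■

### Proof of Theorem 1

Put $G=N/T^{s+1/2}$.

*Part 1.* Choose $A\ge A_0$ so large that $V^2\le e^{\ell/4}$. Since $\ell\le T$, we have $b\ge A_0T^{-2}$.

If $G\le1$, then $\ell\le2$ and $\nu\le2/\sqrt{Nb}\le2/\sqrt A$. Moreover,

$$
b\sqrt\nu\le Cb^{3/4}N^{-1/4}\le C\psi,\qquad b^{1+s/2}\le C\psi,\qquad b\nu\sqrt d\le2\sqrt{\delta_0/N}.
$$

If $G>1$, then $b=A/(\sqrt T\ell^{3/2})$ and $e^\ell\le4G$. Hence

$$
\nu/b^s\le e^{\ell/4}\ell^{3(2s+1)/4}G^{-1/2}\le C.
$$

This gives $b\sqrt\nu\le Cb^{1+s/2}\le C\psi$. It also gives $b\nu\sqrt d\le Cb^{s+1/2}\le C\psi$, because $s\ge1$.

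In both cases Lemma 4.3 applies once $A$, and then $N$ and $T$, are large. With $\tau_0=b^s+\nu\le1$, we have shown that

$$
b\sqrt{\tau_0}\le C\psi,\qquad b\tau\le C\big(\psi+\sqrt{\delta_0/N}\big).
$$

Considering $d\le1$ and $d>1$ separately gives $\tau/(d+\sqrt\tau)\le2\sqrt{\tau_0}$. Part 1 follows.

*Part 2.* The size bound is immediate from part 1. If $\delta_0\ge9C^2\psi$, then $1/N\le\psi$ and part 1 give $\hat\delta\ge\delta_0-\delta_0/9-\delta_0/3>C\psi$.

*Parts 3 and 4.* Fix $\beta_0=0$ and an admissible input law, with the inputs independent of everything else. The informative data are $-y_{it}=\xi_i-v_{it}$, where $\xi_i=u_i-\alpha_0$. We compare two models.

- Under $P_0$, $\alpha_0=0$ and $\xi_i$ has density $e^{-x}+w(x)$ on $(0,\infty)$. There are no ties.
- Under $P_1$, $\alpha_0=-\Delta$ and $\xi_i$ is the maximum of $\Delta$ and a standard exponential. Then $\delta_0=1-e^{-\Delta}$ and $f(u)=e^{-\Delta-u}$.

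For $\Delta\le1/2$, $P_1$ satisfies the Inefficiency Assumption with $\delta_0\ge\Delta/2$. Let $c_1>0$ be a small constant. We take either $w=0$, or $w$ from Lemma 4.4 with $\Delta=c_1g^{1+s/2}$. In the latter case $\int w=\Lambda(1)=0$, $w(0)=0$, and

$$
\|w^{(j)}\|_\infty\le Cc_1^2g^{s-j}\le e^{-1},\qquad j\le s.
$$

So $P_0$ also satisfies the assumption.

In cases (a) to (c) the noise is i.i.d. $N(0,\sigma^2)$ and independent of $\xi_i$, so firm means are sufficient. Let $h=\sigma/\sqrt T\le1/4$, and let $q_0,q_1$ be the densities of $(-\bar y_i-h/2)/h$. The density of $\xi_i$ under $P_0$ is at least $1/4$ on $[0,h]$. Hence $q_0\ge ch\varphi$, where $\varphi$ is the standard normal density.

The two laws of $\xi_i$ differ by a signed measure with compact support. Using $\int\varphi(y-x)\varphi(y-x')\varphi(y)^{-1}dy=e^{xx'}$ and expanding the exponential, we get

$$
\mathcal D:=\int\frac{(q_1-q_0)^2}{q_0}\le\frac Ch\sum_{j\ge0}\frac{\mu_j^2}{j!},
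\qquad\mu_j=\Lambda(\pi_j)-\int\pi_jw,\tag{A.8}
$$

where $\pi_j(x)=(x/h-1/2)^j$. If $\Delta\le h$, the first inequality in (A.7) gives $|\Lambda(\pi_j)|\le\Delta^2j2^{-j}/h$. By Pinsker's inequality, the total variation distance between the two panels is at most $\sqrt{N\mathcal D}$.

(a) Suppose $N\le\sqrt T$. Take $w=0$ and $\Delta=c_1/N$. The laws of $\xi_i$ are within $\Delta$ in total variation, so the panels are within $c_1$.

(b) Suppose $N>\sqrt T$ and $G\le1$. Take $w=0$ and $\Delta=c_1N^{-1/4}T^{-3/8}$, which is at most $h$ for small $c_1$. Then (A.8) gives $N\mathcal D\le CN\Delta^4/h^3\le Cc_1^4$.

(c) Suppose $G>1$ and $\log(e+G)\le T$. Apply Lemma 4.4 with

$$
m=\lceil\ell\rceil,\qquad H=\min(1,\sigma)\sqrt{m/T}/10.
$$

Then $g$ has the order of $1/(\sqrt T\ell^{3/2})$, and $\Delta\le g\le h$. On $[0,H]$ we have $|\pi_1|\le B:=\max(1/2,\sqrt m/10)$. Hence $\mu_j=0$ for $j\le m$, and $|\mu_j|\le Cc_1^2h^{s+1}jB^j$ for $j>m$.

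If $j>m\ge25$, then $B^{2j}/j!\le(e/100)^j$. If $m<25$, then $B=1/2$. In both cases $\sum_{j>m}j^2B^{2j}/j!\le Ce^{-m}$. Therefore

$$
N\mathcal D\le Cc_1^4Nh^{2s+1}e^{-m}\le Cc_1^4.
$$

(d) For any $N$, apply Lemma 4.4 with $m=T$ and $H=\min(1,\sigma)$, so that $\Delta$ has the order of $T^{-(s+2)}$. Given $\xi_i\le H$, let the $-y_{it}$ be i.i.d. on $\{0,H\}$ with mean $\xi_i$. Given $\xi_i>H$, let $v_{it}=0$. Assumption 4.1 holds.

The two laws of $\xi_i$ agree on $(H,\infty)$. On $[0,H]$, the probability of each possible history is a polynomial in $\xi_i$ of degree at most $T$. By Lemma 4.4, the two data distributions coincide. This proves part 4. It also proves part 3 when $\log(e+G)>T$, which for large $T$ requires $N>e^T$.

In each regime, the chosen $\Delta$ is at least a constant multiple of $c_1\psi$. Taking $c_1$ small completes the proof. ■

### Proof of Theorem 2

Here $V$ is constant, $\nu$ has the order of $(Nb)^{-1/2}\to0$, $b^s=o(\nu)$ and $d=O(\sqrt\nu)$. Also $\rho=O(N^{-1/2})=o(\nu)$. Write $X=X_{K_1}$, $W_i=W_{iK_1}$ and $\check z=(\check\alpha-\alpha_0)/b$. Since $\varepsilon$ in Lemma 4.3 is arbitrary, $[0,c_0]\subset I\subset[-c_0,2c_0]$ in the $z$ scale with probability tending to one.

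By (4.1) and (A.6), uniformly on $I$,

$$
\hat F_1(z)\le1.1\,d|z|-0.45f(0)z^2+O_p(\nu).
$$

Since $\hat F_1(\check z)\ge\hat F_1(0)=O_p(\nu)$, we have $\check z=O_p(\sqrt\nu)$.

On $|z|\le\nu^{2/5}$, (4.1) gives $F_1(z)=dz-f(0)z^2/2+o(\nu)$ uniformly. Integrating (A.5) over this interval gives $\sup|X(z)-X(0)|=o_p(\nu)$. With probability tending to one, both $\check z$ and $d/f(0)$ lie in this interval and in $I$. Hence

$$
\hat F_1(\check z)=\frac{d^2}{2f(0)}+X(0)+o_p(\nu).\tag{A.9}
$$

By Lemma 4.2(ii), (iii) and (A.1),

$$
X(0)=\frac1{Nb}\sum_i\{W_i^0(0)-EW_i^0(0)\}+o_p(\nu).
$$

Lemmas 4.1 and 4.2 give $EW_i^0(0)=O(b^{s+1})$, $EW_i^0(0)^2=b\omega^2\le Cb$ and $EW_i^0(0)^4\le Cb$. Conditional Jensen's inequality and Lemma 4.2(ii) give, for small $b$,

$$
\omega^2\ge\int_0^{c_0}\big(|K_1(t)|-Cb^{s+1}\big)_+^2f(bt)\,dt\ge c.
$$

The Lyapunov ratio is $O(1/(Nb))$, so $\sqrt{Nb}\,X(0)/\omega\to_dN(0,1)$.

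For the denominator of $\mathcal T$, Chebyshev's inequality gives $(Nb)^{-1}\sum_iW_i^0(0)^2=\omega^2+o_p(1)$. By Lemma 4.2 and (A.1),

$$
\frac1{Nb}\sum_i\{W_i(0)-W_i^0(0)\}^2=O_p(N^{-1}),
$$

$$
\frac1{Nb}\sum_i\{W_i(\check z)-W_i(0)\}^2\le|\check z|\int_{-1}^1\frac1{Nb}\sum_iW_i'(z)^2\,dz=o_p(1).
$$

Therefore $\mathcal T=\sqrt{Nb}\,\hat F_1(\check z)/\{\omega+o_p(1)\}$. The quantity $\sqrt{Nb}\,d^2=\sqrt N\delta_0^2b^{-3/2}$ is bounded, so (A.9) proves the theorem. ■

## References

[1] Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics*, 49, 272–294.

[2] Gaver, D. P. and Lewis, P. A. W. (1980). First-order autoregressive gamma sequences and point processes. *Advances in Applied Probability*, 12, 727–745.

[3] Gugushvili, S., van Es, B. and Spreij, P. (2011). Deconvolution for an atomic distribution: rates of convergence. *Journal of Nonparametric Statistics*, 23, 1003–1029.

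[4] Hall, P. and Simar, L. (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. *Journal of the American Statistical Association*, 97, 523–534.

[5] Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 34–43.

[6] Horrace, W. C., Jung, H. and Lee, Y. (2023). LASSO for stochastic frontier models with many efficient firms. *Journal of Business & Economic Statistics*, 41, 1132–1142.

[7] Jung, H. (2019). LASSO for stochastic frontier models with many efficient firms. Working paper, University of Arkansas.

[8] Kumbhakar, S. C., Parmeter, C. F. and Tsionas, E. G. (2013). A zero inefficiency stochastic frontier model. *Journal of Econometrics*, 172, 66–76.

[9] Lee, L.-F. (1993). Asymptotic distribution of the maximum likelihood estimator for a stochastic frontier function model with a singular information matrix. *Econometric Theory*, 9, 413–430.

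[10] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

[11] Rho, S. and Schmidt, P. (2015). Are all firms inefficient? *Journal of Productivity Analysis*, 43, 327–349.

[12] Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22, 146–163.

[13] Schmidt, P. and Sickles, R. C. (1984). Production frontiers and panel data. *Journal of Business & Economic Statistics*, 2, 367–374.

[14] Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*, 30.

[15] Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

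[16] Zhang, X. (2026). Incidental parameters and singular information in panel stochastic frontier models. arXiv:2612.20451.
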